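# Leaderboard Stopping: The Exact Price of Early Stopping with Unknown Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much training is lost in hyperparameter search when the right early-stopping rule is unknown. In the non-stochastic infinite-armed bandit, the guarantee of Hyperband exceeds the cost of a tuned rule by logarithmic factors, and it has been unclear whether these factors are necessary. We show that matching every tuned threshold rule of budget $K$ costs exactly $(\tfrac12+o(1))K\ln^2K$ training steps. The optimum is attained by Leaderboard Stopping (LS), which trains one model at a time, never resumes a model, and allows every configuration its own convergence rate. We also give an instance-wise lower bound for learners that know the problem. For polynomial convergence with exponent $\alpha$ and a polynomial reservoir with exponent $\beta$, we show that the optimal adaptive simple regret is of order $T^{-1/\beta}+(\ln T/T)^{1/\alpha}$. This improves the bound $(\ln^3T/T)^{1/\max\{\alpha,\beta\}}$ known for Hyperband.

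## 1 Introduction

In hyperparameter optimization, a learner draws configurations at random and trains them step by step, looking for one with a small validation loss. Poor configurations can often be recognized early, so most training runs should be cut short. The non-stochastic infinite-armed bandit (NIAB) of Li et al. [14] formalizes this task. Each arm is a loss curve whose limit is drawn from a reservoir distribution $F$, and the distance between the curve and its limit is bounded by an envelope $\gamma$.

A learner who knows $F$ and $\gamma$ can abandon an arm as soon as its loss rules out a good limit. In practice neither is known. Aggressive stopping then loses good arms that start slowly, while cautious stopping leaves too little budget to find a rare good arm.

Hyperband [14] handles this uncertainty with logarithmically many brackets of Successive Halving, each consisting of logarithmically many rounds. Its analysis leaves open whether the resulting overhead is necessary, since it is compared only with lower bounds for stochastic special cases. Two related questions were raised by Jamieson and Talwalkar [11]: how to account for arm-specific convergence rates, and how to account for the cost of switching between partly trained models. The first also appears as an open challenge in [14].

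We measure a tuned stopping rule by its *screening time*, the number of steps within which it is guaranteed to succeed on a given sequence of arms. This notion needs no common envelope. It is defined in Section 4.1.

We then propose *Leaderboard Stopping* (LS). For every training step $t$, LS records roughly the $K/t$ smallest losses seen at that step, and an arm is trained for as long as it keeps entering these lists. The algorithm is described in Section 3.

The analysis has three parts. LS succeeds whenever some rule has screening time at most $K$. Its expected cost is at most $K(1+\ln K+\frac12\ln^2K)$ on every collection of curves. Finally, no learner offers the same guarantee with a smaller leading constant, even if it may pause and resume arms for free. The main result is stated in Section 4.2, and exact rates for the polynomial model of [14] are given in Section 4.5.

## 2 Preliminaries

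### 2.1 Setup and Notations

There are arms $i=1,2,\ldots$, and arm $i$ has a real loss curve $\ell_i(1),\ell_i(2),\ldots$. One *step* on an arm reveals the next entry of its curve and costs one unit. The learner may start, pause and resume arms in any order.

Each arm has a hidden *corridor* $(\ell_i^-,\ell_i^+)$. Corridors are i.i.d. from an unknown law. An oblivious adversary, who sees all corridors but not the learner's random choices, fixes curves with
$$\ell_i^-(t)\le \ell_i(t)\le \ell_i^+(t)\qquad\text{for all }i,t.$$
An *instance* consists of the corridor law and the adversary. This covers three settings:

- **NIAB:** $\ell_i^\pm(t)=\nu_i\pm\gamma(t)$, where $\nu_i$ has distribution function $F$, and $\gamma$ is non-increasing with limit $0$. We set $\gamma(0)=\infty$.
- **Arm-specific rates:** $\ell_i^\pm(t)=\nu_i\pm\gamma_i(t)$, or a one-sided version, with i.i.d. pairs $(\nu_i,\gamma_i)$.
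- **Arbitrary i.i.d. curves:** $\ell_i^-=\ell_i^+$.

The learner *reaches* $y$ if it observes a loss of at most $y$. In NIAB we also consider the limit $\nu_{\rm out}$ of a returned arm and the *simple regret* $\nu_{\rm out}-\nu_*$, where $\nu_*$ is the left endpoint of the support of $F$.

### 2.2 Related Work

#### 2.2.1 Theoretical Results for Infinitely Many Arms

For stochastic rewards, Carpentier and Valko [4] study simple regret under polynomial reservoirs. De Heide et al. [6] and Gong and Sellke [9] study fixed-budget error probabilities. With finitely many arms, Carpentier and Locatelli [3] prove a logarithmic price for not knowing the problem complexity. In all of these problems the convergence rate $t^{-1/2}$ is known. To our knowledge, no matching lower bound was available for the overhead in NIAB, where the rate is unknown.

#### 2.2.2 Comparison of Early-Stopping Algorithms

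**Successive Halving (SH)** [12, 11] trains a fixed group of arms together and repeatedly discards the worse half.

**Hyperband** [14] runs SH over a geometric grid of group sizes. **AC-Band** [2] carries the approach over to algorithm configuration, where procedures that are optimal up to logarithmic factors are also known for runtime objectives [13, 19].

**ASHA** [15] and the **median stopping rule** [8] compare an arm with the losses recorded earlier at the same step and retain a fixed fraction of the arms. LS makes the same kind of comparison, but with a fixed rank. A single list of this kind is the rule of hiring above the $m$-th best candidate [1]. Our cost analysis concerns many such lists in series.

#### 2.2.3 Restart Strategies

When a run gives no information before it succeeds, Luby, Sinclair and Zuckerman [16] show that an unknown cutoff costs a factor of order $\ln K$. Streeter [18] derives optimal restart policies with intermediate observations when their distribution is known. Our main theorem is the analogue of the first result for runs that report intermediate losses, and our lower bound extends the idea of summing over cutoffs to a second unknown parameter.

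## 3 The Leaderboard Stopping Algorithm

### 3.1 Board Operations and Main Algorithm

LS has one integer parameter $K\ge2$. For $1\le t<K$, Board$(t)$ holds
$$c_t=\left\lfloor \frac{K}{t+1}\right\rfloor$$
numbers, initially $+\infty$. Its largest entry is its *bar*.

**Algorithm 1: LS$(K)$**

1. Take $K$ new arms and put them in a uniformly random order.
2. For each arm $i$ in this order, and for $t=1,2,\ldots$:
   - Train the arm for one step and observe $\ell_i(t)$.
   - If $t<K$ and $\ell_i(t)$ is strictly below the bar of Board$(t)$, replace one largest entry of that board by $\ell_i(t)$ and continue.
   - Otherwise, abandon the arm and move to the next one.
3. Return the arm and step with the smallest observed loss.

Board$(t)$ always holds the $c_t$ smallest losses observed at step $t$, padded with $+\infty$. In particular, its bar never increases. The boards contain at most $K\ln K$ numbers in total. Appendix A gives an anytime version and a version for limit losses.

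### 3.2 Justification of the Leaderboard Stopping Algorithm

A rule with budget $K$ can train at most $c_t$ arms beyond step $t$. Board$(t)$ is therefore large enough for all arms that such a rule must still treat as plausible.

Two examples explain the cost. If all curves coincide, the $i$-th arm receives $\lfloor K/i\rfloor$ steps, for a total of about $K\ln K$. If the curves are distinct constants, an arm ranked $r$-th among the arms seen so far receives $\lfloor K/r\rfloor$ steps. The expected total is then about
$$\sum_{i=1}^K\frac1i\sum_{r=1}^i\frac Kr\sim\frac12K\ln^2K.$$

Crossing curves might seem more expensive, because the arms arriving at a late board have been selected by earlier boards and are no longer in random order. Lemma 4.7 shows that this selection never increases the expected cost.

## 4 Theoretical Analysis

We first define the benchmark and state the main result. We then treat the success probability and the cost separately.

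### 4.1 Screening Time and Universal Budget

A *threshold rule* $\theta=(\theta_1,\ldots,\theta_R)$ trains arms one after another for at most $R$ steps each. It abandons an arm at the first $t$ with $\ell_i(t)>\theta_t$.

**Definition 4.1 (Screening Time).** Arm $i$ is *safe* for $\theta$ if $\ell_i^+(t)\le\theta_t$ for all $t\le R$. Suppose this has probability $p>0$, and let $G$ be the first safe arm. With $\max\emptyset=0$, put
$$d_i=1+\max\{1\le t<R:\ \ell_i^-(t)\le\theta_t\},\qquad S_\theta=\sum_{i=1}^G d_i .$$
We call $S_\theta$ the *screening time* and write $H_\theta=\mathbb E S_\theta$.

The rule spends at most $d_i$ steps on arm $i$, and $d_G=R$. It therefore reaches $\theta_R$ within $S_\theta$ steps, whatever the adversary does. Wald's identity gives $H_\theta=\mathbb E d_1/p$.

For example, consider NIAB and the *envelope rule* $\theta_t=a+\gamma(t)$, which keeps an arm while its loss is compatible with a limit of at most $a$. The safe arms are those with $\nu_i\le a$, and
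$$H_\theta=\frac1{F(a)}\sum_{t=0}^{R-1}F\big(a+2\gamma(t)\big).\tag{1}$$
Up to numerical constants, including constants in the accuracy, this is the complexity that appears in the analysis of Hyperband.

With arm-specific rates, each arm is charged according to its own corridor. Suppose the corridors are $[\nu_i,\nu_i+\gamma_i(t)]$, and we make an independent half of the arms converge arbitrarily slowly. Then $H_\theta$ at most doubles, whereas a bound based on a common envelope can become arbitrarily large.

**Definition 4.2 (Universal Budget).** $T^*(K,\delta)$ is the infimum of all $T$ for which a single learner has both of the following properties on every instance:

- its expected cost is at most $T$;
- for every $\theta$ with $\mathbb P(S_\theta\le K)\ge1-\delta$, it reaches $\theta_R$ with probability at least $1-\delta$.

### 4.2 Main Result

**Theorem 4.3.**

(a) On every instance and for every threshold rule $\theta$,
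$$\mathbb P\big(\mathrm{LS}(K)\text{ reaches }\theta_R\big)\ \ge\ \mathbb P(S_\theta\le K).$$
For any fixed curves, the expected cost of LS$(K)$ is at most $K(\frac12\ln^2K+\ln K+1)$. With probability at least $1-1/K$, the cost is at most $K(\frac12\ln^2K+7\ln K+7)$.

(b) For every fixed $\delta\in(0,1)$, as $K\to\infty$,
$$T^*(K,\delta)=\Big(\frac12+o(1)\Big)K\ln^2K .$$
The lower bound already holds for NIAB instances with i.i.d. non-increasing curves, for envelope rules, and for learners that are told $K$, $\delta$ and the target.

Part (a) holds at all confidence levels simultaneously. It also gives a hard budget with the same leading constant, at a loss of $1/K$ in success probability.

**Corollary 4.4 (Anytime Search).** A parameter-free version of LS reaches $\theta_R$ in expected time $O(H_\theta\ln^2(2H_\theta))$, for every instance and every $\theta$. No learner guarantees expected time $o(H_\theta\ln^2H_\theta)$.

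**Corollary 4.5 (Limit Loss).** In NIAB, a version of LS has expected cost $(\frac12+o(1))K\ln^2K$ and satisfies
$$\mathbb P\big(\nu_{\rm out}\le a+4\gamma(R)\big)\ge\mathbb P(S_\theta\le K)$$
for every envelope rule with parameters $a$ and $R$. The constant $\frac12$ is optimal for this guarantee.

The proofs of the theorem and its corollaries are in Appendices C.2–C.4.

**Remark.** The general guarantees compare as follows.

- **Hyperband:** overhead of order $\ln^2K$ up to iterated logarithms, for a common envelope, with many paused models.
- **LS:** overhead $(\frac12+o(1))\ln^2K$, for arbitrary corridors, with no resumed model.
- **Every learner:** overhead at least $(\frac12-o(1))\ln^2K$.

Both logarithms in Hyperband's general guarantee are thus necessary. The ability to resume models does not improve even the leading constant.

### 4.3 Survival of the First Safe Arm and Cost of the Boards

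The success guarantee is deterministic once the order of the arms is fixed.

**Lemma 4.6.** Compute $S_\theta$ in the order used by LS$(K)$. If $S_\theta\le K$, then LS trains the first safe arm for at least $R$ steps.

The cost bound rests on a comparison with the records of a random permutation.

**Lemma 4.7.** Fix any $K$ curves and any $t<K$. Let $I_i$ indicate that the $i$-th arm in the random order is trained beyond step $t$. There are independent Bernoulli variables $J_1,\ldots,J_K$ with
$$I_i\le J_i,\qquad \mathbb EJ_i=\min\{1,c_t/i\}.$$

The reason is that the earlier bars only fall, so the set of arms able to arrive at Board$(t)$ only shrinks. Both lemmas are proved in Appendix C.1.

### 4.4 Lower Bounds for the Benchmark

The next two results support the use of screening time. First, for every reservoir and envelope, no informed learner beats the best envelope rule by more than a constant factor once the envelope is widened by a factor of four.

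**Proposition 4.8.** Fix $F$, $\gamma$ and $y$. Let $H<\infty$ be the infimum of (1) over all $(a,R)$ with $a+\gamma(R)\le y$ and $F(a)>0$. For every integer $T\ge1$, there is a law of i.i.d. non-increasing curves, with limit distribution $F$ and envelope $4\gamma$, on which every learner reaches $y$ within $T$ steps with probability at most $2T/H$. This holds even if the learner knows the law.

Second, $d_i$ charges an arm until the last time it can lie below the thresholds. For arbitrary i.i.d. curves, one might hope to charge it only until the first time it lies above them. No learner competes with that benchmark at polylogarithmic overhead.

**Proposition 4.9.** For every $m\ge1$, there is a finite family of laws of i.i.d. non-increasing curves with the following properties. Each law has a threshold rule that reaches $0$ in expected time at most $(m+1)2^{m+1}$. Every learner with budget $4^m$ reaches $0$ with probability at most $1/2$ on some member of the family.

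The proofs are in Appendix C.5.

### 4.5 Simple Regret under Polynomial Rates

Let $\mathcal P(\alpha,\beta,A)$ be the class of NIAB instances with $\gamma(t)=At^{-1/\alpha}$ and
$$A^{-1}\min\{x,1\}^\beta\le F(\nu_*+x)\le Ax^\beta\qquad(x\ge0).$$
For this model, Li et al. [14] bound the simple regret of Hyperband by $(\ln^3T/T)^{1/\max\{\alpha,\beta\}}$, up to constants and iterated logarithms. Define
$$r_T(\alpha,\beta)=T^{-1/\beta}+\Big(\frac{\ln T}{T}\Big)^{1/\alpha}.$$

**Theorem 4.10.**

(a) There is a learner that takes only $T$ as input, uses at most $T$ steps, and has the following guarantee. For all $\alpha,\beta>0$, $A\ge1$ and $\delta\in(0,1)$, there is a constant $C$ such that, for all large $T$ and every instance in $\mathcal P(\alpha,\beta,A)$,
$$\mathbb P\big(\nu_{\rm out}-\nu_*\le Cr_T(\alpha,\beta)\big)\ge1-\delta.$$

(b) Fix $\beta>0$ and $0<\alpha_1<\alpha_2$, and let $A=4^\beta/(2^\beta-1)$. There is $c>0$ such that the following holds for all large $T$. For every learner with budget $T$, there are $\alpha\in[\alpha_1,\alpha_2]$ and an instance in $\mathcal P(\alpha,\beta,A)$ with
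$$\mathbb P\big(\nu_{\rm out}-\nu_*\ge c\,r_T(\alpha,\beta)\big)\ge1/2.$$

Thus all three logarithms disappear when $\beta>\alpha$. One remains when $\alpha\ge\beta$, and it cannot be removed uniformly over any interval of values of $\alpha$. The learner in part (a) uses brackets with unequal budgets and is given in Appendix A.3. The proof is in Appendix C.6.

## 5 Conclusion

Not knowing the stopping thresholds multiplies the training budget by $(\frac12+o(1))\ln^2K$. A rank rule attains this price without a common convergence rate and without resuming models. Under polynomial rates, at most one logarithm remains in the simple regret.

We have determined the anytime cost only up to a constant factor, and the cost bound for LS assumes an oblivious adversary. Our results are worst-case guarantees, and we have not evaluated LS experimentally.

## Appendix A: Further Algorithms

### A.1 Anytime LS

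Run LS$(2^k)$ on fresh arms for $k=1,2,\ldots$, always retaining the smallest loss observed.

### A.2 LS with a Final Comparison

Let $\eta=(\ln K)^{-1/2}$ and $K'=\lceil(1+\eta)K\rceil$, and define
$$\mathcal R=\{\lfloor(1+\eta)^k\rfloor:k\ge0\}\cap[1,K'].$$
Run LS$(K')$, retaining for each $r\in\mathcal R$ an arm with the smallest observed loss at step $r$. Train the retained arms to step $K'$ and return the one with the smallest loss there. This version resumes $O(\ln^{3/2}K)$ arms.

### A.3 Brackets with Unequal Budgets

Unequal round budgets are known to remove a logarithm from halving with stochastic rewards [7, 10]. We combine three such schedules.

For an integer $n\ge3$, put $M=\lceil n/\ln n\rceil$, $j_0=\lceil\log_2\ln n\rceil$ and
$$w_j(t)=\frac{n}{j^2\ln^2(et)}+\frac{M}{\ln^2(eM/t)}+\frac{M}{1+(j-j_0)^2}.$$

1. For $j=1,\ldots,\lfloor\log_2n\rfloor$, start a bracket of $N_j=\lfloor n/2^j\rfloor$ fresh arms.
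2. In each bracket, train the surviving arms together up to step $M$. After step $t<M$, keep the $\lceil w_j(t)/t\rceil$ arms with the smallest current losses, or all of them if fewer remain.
3. Return the arm with the smallest loss at step $M$ over all brackets.

## Appendix B: Known Inequalities

1. **Relative ranks [17].** In a uniformly random permutation, let $\varrho_i$ be the rank of the $i$-th element among the first $i$. The $\varrho_i$ are independent, and $\varrho_i$ is uniform on $\{1,\ldots,i\}$.
2. **Bernstein's inequality.** If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le m$, then $\mathbb P(X>m+\sqrt{2mz}+z)\le e^{-z}$ for all $z>0$.
3. **Daniels' inequality [5].** For i.i.d. $\nu_1,\ldots,\nu_N\sim F$ and $\lambda\ge1$, with probability at least $1-1/\lambda$ we have $|\{i:\nu_i\le x\}|\le\lambda NF(x)$ for all $x$.

## Appendix C: Proofs of Theoretical Results

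Throughout, $L=\ln K$.

### C.1 Lemmas 4.6 and 4.7

**Proof of Lemma 4.6.** Since $S_\theta\le K$, we have $G\le K$ and $R\le K$. Suppose arm $G$ is abandoned at a step $t<R$. Then at least $c_t$ earlier arms $i$ satisfy
$$\ell_i^-(t)\le\ell_i(t)\le\ell_G(t)\le\theta_t.$$
Each of them has $d_i\ge t+1$, and also $d_G=R\ge t+1$. Hence $S_\theta\ge(c_t+1)(t+1)>K$, a contradiction. ∎

**Proof of Lemma 4.7.** Write $c=c_t$. Generate the order by drawing each arm uniformly from those that remain.

*Step 1: A state vector.* Call a remaining arm *eligible* if its loss at every step $s<t$ is strictly below the current bar of Board$(s)$. The next arm arrives at step $t$ exactly when it is eligible. Bars never increase, so an ineligible arm stays ineligible.

Let $v_1\le\cdots\le v_c$ be the entries of Board$(t)$, and put $v_0=-\infty$. Let $x_k$ be the number of eligible remaining arms whose loss at step $t$ is strictly below $v_k$. Thus $0=x_0\le x_1\le\cdots\le x_c$.

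Before draw $i$, list the eligible remaining arms by increasing loss at step $t$, followed by the other remaining arms. Break all ties by label. Let $U_i$ be the position of the drawn arm in this list. Given the past, $U_i$ is uniform on $\{1,\ldots,K-i+1\}$, so the $U_i$ are independent. Moreover, $I_i=\mathbf 1\{U_i\le x_c\}$.

*Step 2: The update.* We claim that after a draw at position $U$, the new state satisfies
$$x_k'\le\Phi_k(x,U):=\min\big\{x_k,\ \max\{x_{k-1},U\}-1\big\},\qquad 1\le k\le c.\tag{2}$$
We always have $x_k'\le x_k$, because $v_k$ cannot increase and the eligible set cannot grow. If $U>x_k$, then $\Phi_k(x,U)=x_k$, and (2) follows.

If $U\le x_k$, the drawn arm is eligible and has some loss $z<v_k$ at step $t$. It enters the board, so $v_k'=\max\{v_{k-1},z\}$. There are two cases.

- If $z\ge v_{k-1}$, every arm counted by $x'_k$ preceded the drawn arm in the list. Hence $x_k'\le U-1$.
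- If $z<v_{k-1}$, every arm counted by $x'_k$ was counted by $x_{k-1}$, and so was the drawn arm. Hence $x_k'\le x_{k-1}-1$.

This proves (2).

*Step 3: Comparison with one board.* Feed the numbers $1,\ldots,K$ to a single board of size $c$, choosing at draw $i$ the $U_i$-th smallest remaining number. This order is a uniformly random permutation. Let $\bar x_k$ count the remaining numbers below the $k$-th entry of this board, with $\bar x_0=0$.

After a draw at position $U$, the new value of $\bar x_k$ is
$$\begin{cases}\bar x_k,&U>\bar x_k,\\ U-1,&\bar x_{k-1}<U\le\bar x_k,\\ \bar x_{k-1}-1,&U\le\bar x_{k-1}.\end{cases}$$
Thus $\bar x'=\Phi(\bar x,U)$. Initially $x_k=\bar x_k=K$ for all $k\ge1$. Since $\Phi$ is non-decreasing in each coordinate of $x$, induction with (2) gives $x\le\bar x$ before every draw.

Set $J_i=\mathbf 1\{U_i\le\bar x_c\}\ge I_i$. This indicates that the $i$-th number is among the $c$ smallest of the first $i$. The independence and the means follow from item 1 of Appendix B. ∎

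### C.2 Theorem 4.3(a)

The shuffle is independent of the corridors, so the shuffled corridors are still i.i.d. The event $S_\theta\le K$ depends only on the first $K$ of them. Lemma 4.6 now gives the success bound.

Let $X_t$ be the number of arms trained beyond step $t$. The cost is $K+\sum_{t<K}X_t$. By Lemma 4.7, $X_t$ is at most a sum of independent Bernoulli variables whose mean is at most
$$m_t:=\int_0^K\min\Big\{1,\frac{K}{(t+1)x}\Big\}\,dx=\frac{K\,(1+\ln(t+1))}{t+1}.$$
Since $(1+\ln s)/s$ is non-increasing for $s\ge1$,
$$K+\sum_{t<K}m_t=K\sum_{s=1}^K\frac{1+\ln s}{s}\le K\Big(1+L+\frac{L^2}2\Big).$$

Apply Bernstein's inequality with $z=2L$ for each $t$, and take a union bound. With probability at least $1-1/K$, the cost exceeds the last expression by at most
$$\sum_{t<K}\big(2\sqrt{Lm_t}+2L\big)\le4K\sqrt{L(1+L)}+2KL\le6K(1+L).\qquad∎$$

### C.3 Theorem 4.3(b)

The upper bound follows from part (a). For the lower bound, fix $\xi\in(0,1/3]$ and put $\Lambda=\ln(1/\delta)$. All $o(1)$ terms are uniform over the instances below, for fixed $\xi$ and $\delta$.

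*Step 1: The instances.* Let $j_{\max}=\lfloor L/\xi\rfloor+1$. Each arm independently receives a *band* in $\{0,\ldots,j_{\max}\}$, with $\mathbb P(\text{band}\ge j)=e^{-\xi j}$. In the *null instance*, an arm in band $j$ has the constant curve $3^{-j}$. The target is $0$.

Call a pair of integers $(j,R)$ *admissible* if
$$j\ge0,\qquad R\le K/L,\qquad e^{-\xi j}R\ge L.$$
For large $K$, admissibility implies $j<j_{\max}$ and $R\ge2$. For such a pair, set
$$\rho=\frac{(1+3\xi)\Lambda R}{K},\qquad \pi=\frac{\rho}{1-e^{-\xi}}=o(1).$$
In instance $(j,R)$, each arm in band $j$ is independently *special* with probability $\pi$. A special arm has loss $3^{-j}$ before step $R$ and loss $0$ from step $R$ on. All other curves are as in the null instance. This is an NIAB instance with $\gamma(t)=3^{-j}\mathbf 1\{t<R\}$ for $t\ge1$.

*Step 2: A tuned rule succeeds.* Take the envelope rule with $a=0$ and length $R$, so that $\theta_R=0$. Its safe arms are the special arms. Arms in bands at least $j$ have $d_i=R$. All other arms have $d_i=1$, since their limits exceed $2\cdot3^{-j}$.

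Let $N$ count the arms in bands at least $j$, up to and including the first special arm. Then $N$ is geometric with parameter $\rho$, and
$$RN\le S_\theta\le RN+G,\qquad \mathbb EG=\frac{e^{\xi j}}{\rho}\le\frac{K}{\Lambda L}.\tag{3}$$
Using Markov's inequality for $G$, and $(1+3\xi)(1-\xi)\ge1+\xi$, we obtain
$$\mathbb P(S_\theta>K)\le(1-\rho)^{\lfloor(1-\xi)K/R\rfloor}+\frac{\mathbb EG}{\xi K}\le\delta^{1+\xi}+o(1).$$
This is at most $\delta$ for large $K$. A learner as in Definition 4.2 must therefore reach $0$ with probability at least $1-\delta$ in every admissible instance.

*Step 3: Each instance forces work on the null instance.* Let $Z_{j,R}$ be the number of band-$j$ arms trained for at least $R$ steps when the learner runs on the null instance. Couple this run with the run on instance $(j,R)$, using the same bands and the same internal randomness.

The null run is independent of which arms are special. If none of its $Z_{j,R}$ arms is special, the two runs coincide and the learner fails. By Jensen's inequality,
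$$\delta\ge\mathbb E(1-\pi)^{Z_{j,R}}\ge(1-\pi)^{\mathbb EZ_{j,R}}.$$
Consequently,
$$\mathbb EZ_{j,R}\ge\frac{\Lambda}{-\ln(1-\pi)}=(1-o(1))\,\frac{1-e^{-\xi}}{1+3\xi}\cdot\frac KR .$$

*Step 4: Summation.* The cost of the null run is exactly $\sum_j\sum_{R\ge1}Z_{j,R}$. For each integer $R\in[L,K/L]$, at least $\ln(R/L)/\xi$ values of $j$ are admissible. The expected cost is thus at least
$$(1-o(1))\frac{1-e^{-\xi}}{\xi(1+3\xi)}\,K\sum_{L\le R\le K/L}\frac{\ln(R/L)}R=(1-o(1))\frac{1-e^{-\xi}}{\xi(1+3\xi)}\cdot\frac{KL^2}{2}.$$
Let $K\to\infty$ and then $\xi\to0$. ∎

### C.4 Corollaries 4.4 and 4.5

**Proof of Corollary 4.4.** Use the learner of Appendix A.1, and write $H=H_\theta\ge1$. The screening time in stage $k$ exceeds $2^k$ with probability at most $H/2^k$, and these events are independent across stages. Given all corridors, all curves and the earlier shuffles, stage $k$ has expected cost $O(k^22^k)$. The expected time to reach $\theta_R$ is therefore at most
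$$\sum_{k\ge1}O(k^22^k)\prod_{1\le i<k}\min\{1,H/2^i\}=O\big(H\ln^2(2H)\big).$$

For the converse, take $\delta=1/2$ in Appendix C.3. By (3), all admissible instances have $H_\theta=\Theta(K)$. Suppose a learner has expected time $o(H_\theta\ln^2H_\theta)$. By Markov's inequality, it can be stopped after $o(KL^2)$ steps and still succeed with probability at least $1/2$ on each of them. This contradicts Steps 3 and 4. ∎

**Proof of Corollary 4.5.** Use the learner of Appendix A.2. The final comparison costs at most $K'|\mathcal R|=O(KL^{3/2})$, which gives the cost bound.

Suppose $S_\theta\le K$. There is $R'\in\mathcal R$ with $R\le R'\le(1+\eta)R$. For an envelope rule, $d_i=\min\{R,D_i\}$, where $D_i=\inf\{t\ge1:\nu_i>a+2\gamma(t)\}$. Extending the rule to length $R'$ leaves the safe arms unchanged and multiplies the screening time by at most $1+\eta$.

By Lemma 4.6, a safe arm is trained to step $R'$. The arm retained for step $R'$ thus has loss at most $a+\gamma(R')$ there, and limit at most $a+2\gamma(R')$. The final comparison loses at most a further $2\gamma(K')$. Hence $\nu_{\rm out}\le a+4\gamma(R)$.

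In the instances of Appendix C.3, we have $a+4\gamma(R)=0$, so a successful learner returns a special arm. Training that arm for $K$ more steps reaches $0$. The lower bound therefore applies with an additive loss of $K$. ∎

### C.5 Propositions 4.8 and 4.9

**Proof of Proposition 4.8.** We may assume $T\le H/2$. Put
$$a_R=y-\gamma(R),\qquad Q_R=\sum_{t=0}^{R-1}F(y+2\gamma(t)),\qquad p=F(a_T),\qquad u_t=F(y+2\gamma(t))-p\ge0.$$
Since $a_R\le y$, equation (1) gives $Q_R\ge HF(a_R)$. The summands of $Q_R$ are non-increasing, so $Q_R/R\ge Q_T/T\ge2p$ for $R\le T$. Therefore
$$\sum_{t=0}^{R-1}\frac{2u_t}{H}=\frac{2(Q_R-Rp)}H\ge\frac{Q_R}H\ge F(a_R)\qquad(1\le R\le T).\tag{4}$$

Generate each limit as $\nu=F^{-1}(W)$, with $W$ uniform on $(0,1)$. We give the arm a switching time $\tau$ and a displayed value $z$.

- If $\nu>a_T$, set $\tau=\infty$ and $z=\nu$.
- If $\nu\le a_T$, let $\tau$ be the least $t\ge0$ with $\sum_{s=0}^t2u_s/H\ge W$. Draw $z$ from $F$ conditioned on $(a_T,\,y+2\gamma(\tau)]$.

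In the second case, (4) gives $\tau<T$, and the conditioning interval has mass $u_\tau>0$. The curve is $z+\gamma(t)$ for $t\le\tau$ and $\nu+\gamma(t)$ for $t>\tau$. It is non-increasing because $z\ge\nu$.

If $1\le\tau<\infty$, then (4) with $R=\tau$ gives $W>F(a_\tau)$, that is, $\nu>y-\gamma(\tau)$. Hence $z-\nu\le3\gamma(\tau)$, so the curve respects the envelope $4\gamma$.

For every measurable $B\subseteq(a_T,\infty)$ and every finite $t$,
$$\mathbb P(z\in B,\tau=t)\le\frac2H\,\mathbb P(\nu\in B),\qquad \mathbb P(z\in B,\tau=\infty)=\mathbb P(\nu\in B).$$
Thus $\mathbb P(\tau=t\mid z,\tau\ge t)\le2/H$.

Reveal all values $z$ to the learner, and announce a *switch* whenever it takes step $\tau+1$ on an arm. Arms are independent, so until the first switch, each step is a switch with conditional probability at most $2/H$. Before the first switch, every loss observed within the budget is at least $z+\gamma(T)>y$. A union bound over the $T$ steps completes the proof. ∎

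**Proof of Proposition 4.9.** For $k=1,\ldots,m$, let $E_k=\{2^k,\ldots,2^{k+1}-1\}$. Each arm independently declares a uniformly random half of each $E_k$ to be *low*. In the null instance, its loss is $3^{-t}$ at low steps and $2\cdot3^{-t}$ at all other steps.

For a vector $s\in E_1\times\cdots\times E_m$, call an arm *special* if it is low at every $s_k$. In instance $s$, special arms have loss $0$ from step $R=2^{m+1}$ on, and nothing else changes.

Consider the rule with $\theta_{s_k}=3^{-s_k}$, $\theta_R=0$, and all other thresholds equal to $1$. It succeeds on an arm with probability $2^{-m}$, at an expected cost of at most
$$\sum_{k=1}^m2^{-k}2^{k+1}+2^{-m}R=2m+2.$$
This gives the first claim.

A learner with budget $4^m$ trains at most $2^{m-1}$ arms to step $R$ on the null instance. Each of them is special for a fraction $2^{-m}$ of the vectors $s$. If none is special, the run on instance $s$ equals the null run and fails. Averaging over $s$ proves the second claim. ∎

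### C.6 Theorem 4.10

**Proof of (a).** Use the learner of Appendix A.3.

*Cost.* Bracket $j$ costs at most $N_j+M+\sum_{t<M}w_j(t)/t$. Grouping the steps into geometric blocks shows that
$$\sum_{t\ge1}\frac1{t\ln^2(et)}=O(1),\qquad\sum_{t<M}\frac1{t\ln^2(eM/t)}=O(1).$$
Also $\sum_{t<M}1/t=O(\ln n)$. Summing over $j$ gives a total cost of $O(n+M\ln n)\le C_0n$ for an absolute constant $C_0$. Take $n=\lfloor T/C_0\rfloor$.

*One bracket.* From now on, constants may depend on $\alpha,\beta,A,\delta$. Consider a bracket of size $N=N_j$, chosen below so that $N\to\infty$ with $T$. Let $g$ be its arm with the smallest limit, and put $\varepsilon=(A\ln(2/\delta)/N)^{1/\beta}$, which is at most $1$ for large $T$.

The probability that $\nu_g>\nu_*+\varepsilon$ is at most $\exp(-N\varepsilon^\beta/A)=\delta/2$. By Daniels' inequality, with probability at least $1-\delta/2$ the bracket has at most $(2A/\delta)Nx^\beta$ arms with limit at most $\nu_*+x$, for all $x\ge0$. Assume both favorable events.

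An arm whose loss at step $t$ is at most $\ell_g(t)$ has limit at most $\nu_*+\varepsilon+2\gamma(t)$. The number of such arms, including $g$, is therefore at most $C_1(1+Nt^{-\beta/\alpha})$, where $C_1$ does not depend on $N$. So $g$ survives step $t$ whenever
$$C_1+C_1Nt^{-\beta/\alpha}\le w_j(t)/t.\tag{5}$$

*Choice of bracket.* Let $\varphi(x)=x/\ln^2(ex)$, so that the middle term of $w_j(t)/t$ is $\varphi(M/t)$. Choose $\kappa\in(0,1)$ with $\varphi(x)\ge2C_1$ for all $x\ge1/\kappa$. For $t\le\kappa M$, half of the middle term covers the first summand in (5). We cover the second summand as follows.

- **$\beta>\alpha$.** Take a constant $j$ with $C_1j^22^{-j}\le\inf_{t\ge1}t^{\beta/\alpha-1}/\ln^2(et)$. The first term of $w_j(t)/t$ suffices, and $N=\Theta(n)$.
- **$\beta=\alpha$.** Take $j=j_0+k$ for a constant $k$ with $C_12^{-k}\le1/(1+k^2)$. Since $N\le2^{-k}M$, the third term suffices, and $N=\Theta(M)$.
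- **$\beta<\alpha$.** Let $\kappa'=\inf_{x\ge1}\varphi(x)/(2C_1x^{\beta/\alpha})>0$. For large $T$, some bracket has $\kappa'M^{\beta/\alpha}/4\le N\le\kappa'M^{\beta/\alpha}$. The other half of the middle term suffices.

In each case, $g$ survives all steps $t\le\kappa M$. If it is discarded at a later step $t$, every survivor in its bracket has limit at most $\nu_g+2\gamma(t)$. Either way, some arm with limit at most $\nu_*+\varepsilon+2A(\kappa M)^{-1/\alpha}$ is trained to step $M$. The final selection loses at most $2\gamma(M)$. The simple regret is therefore
$$O\big(N^{-1/\beta}+M^{-1/\alpha}\big)=O\big(r_T(\alpha,\beta)\big).\qquad∎$$

**Proof of (b).** In the null instance, arm $i$ has the constant curve $X_i$, where the $X_i$ are i.i.d. with $\mathbb P(X_i\le x)=x^\beta$ on $[0,1]$. This instance belongs to $\mathcal P(\alpha,\beta,A)$ for every $\alpha$. At most $T+1$ arms are trained or returned. By a union bound, the regret is at least $(2T+2)^{-1/\beta}$ with probability at least $1/2$.

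For the other term of $r_T$, put
$$\Delta=\frac1{\alpha_1}-\frac1{\alpha_2},\qquad R=\Big\lceil\frac{4T}{\Delta\ln T}\Big\rceil,\qquad I_u=[R^{-u}/2,\ R^{-u}].$$
Call an arm *examined* if the null run trains it to step $R$ or returns it. At most $T/R+1$ arms are examined. A given value lies in $I_u$ for a set of $u$ of length at most $\ln2/\ln R$. For $u$ uniform on $[1/\alpha_2,1/\alpha_1]$, the probability that some examined arm has $X_i\in I_u$ is thus at most
$$\frac{(T/R+1)\ln2}{\Delta\ln R}\le\frac12$$
for large $T$. Fix a value of $u$ for which this probability is at most $1/2$, and let $\alpha=1/u$ and $\varepsilon=R^{-u}$.

Modify each arm with $X_i\in I_u$ so that, from step $R$ on, its loss is $-\varepsilon+\varepsilon X_i'$, where $X_i'$ is an independent copy of $X_i$. Now $\nu_*=-\varepsilon$. Before step $R$, each curve is within $2\varepsilon\le2t^{-1/\alpha}$ of its limit, and afterwards it equals its limit. The new reservoir satisfies:

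- $F(\nu_*+x)=(1-2^{-\beta})x^\beta$ for $0\le x\le\varepsilon$;
- $(1-2^{-\beta})\varepsilon^\beta\le F(\nu_*+x)\le\varepsilon^\beta$ for $\varepsilon<x\le2\varepsilon$;
- $F(\nu_*+x)=\min\{x-\varepsilon,1\}^\beta$ for $x>2\varepsilon$.

Since $A^{-1}=2^{-\beta}(1-2^{-\beta})$ and $A\ge4$, the modified instance belongs to $\mathcal P(\alpha,\beta,A)$.

With probability at least $1/2$, no examined arm was modified. On this event the run coincides with the null run and returns an arm with a non-negative limit. Its regret is at least $\varepsilon\ge c'(\ln T/T)^{1/\alpha}$, where $c'>0$ depends only on $\alpha_1$ and $\alpha_2$. For this $\alpha$, choose whichever of the two instances gives the larger bound. ∎
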